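# Sharp sampling densities for exact total variation imaging in the continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparsely the Fourier coefficients of a continuum image can be sampled if total variation minimization is to return the image exactly. Each frequency $k\in\mathbb Z^2$ is sampled with probability $\eta(|k|)$, where $t\eta(t)$ is eventually monotone, and all samples, usually infinitely many, are used. Call edges *curved* if they lie on countably many $C^2$ arcs with nonvanishing curvature. We prove that total variation minimization almost surely recovers all piecewise constant images of bounded variation with curved edges if and only if
$$\sum_{k\ne0}\eta(|k|)^2=\infty .$$
Corners and crossings are allowed, and the edges need not be separated or have finite length. The density $1/(|k|\sqrt{\log|k|})$ therefore suffices, although it takes only about $R/\sqrt{\log R}$ samples up to frequency $R$. If straight edges are also admitted, the necessary and sufficient condition becomes $t\eta(t)\to\infty$, and when it fails no decoder succeeds on the whole class. Both guarantees are stable under departures from piecewise constancy.

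## 1 Introduction

Magnetic resonance scanners and many other imaging devices measure Fourier coefficients. A common way to shorten the acquisition is to draw frequencies at random, with a density that decreases away from the origin, and to reconstruct the image of least total variation that fits the data. The basic design question is how fast the density may decrease.

### 1.1 Imaging with variable density samples

For $N\times N$ images, Krahmer and Ward [16], building on [5, 20], proved stable recovery from $s\log^3(s)\log^5(N)$ frequencies drawn from an inverse square law. Here $s$ is the sparsity of the gradient. The logarithmic factors have since been reduced [1, 23]. Krahmer and Ward also compared a range of power laws numerically. They closed by asking about infinite-dimensional image models, and suggested that a variable density might allow sampling from the whole infinite set of frequencies.

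Sparsity does not survive this limit. A single edge occupies about $R$ pixels at resolution $R$, so the discrete guarantees ask for $R\log^cR$ samples up to frequency $R$, with $c\ge1$. In the continuum, approximation guarantees are known for wavelet-compressible images [2], cartoon images [18] and Besov balls [25]. Exact recovery from finitely many samples is known for special geometries, such as zero sets of trigonometric polynomials [21] and separated axis-parallel edges [11]. Stability of smooth edges has been proved under a source condition [7]. To our knowledge, there has been no necessary and sufficient condition on the density for exact recovery of a general class of images.

### 1.2 Contributions of this paper

We give two such conditions, for radial densities with $t\eta(t)$ eventually monotone. Theorem 3.1, the main result, shows that images with curved edges are recovered exactly if and only if the density is not square summable. Theorem 3.2 shows that straight edges raise the threshold to $t\eta(t)\to\infty$. Above each threshold, *every* image of bounded variation that fits the data has the correct edges of the corresponding type, with the correct contrasts. These statements use the entire sampling set. For finite, noisy data we obtain convergence, without a rate.

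The square has a geometric explanation. Suppose that $\lambda_j2^j$ frequencies of size $2^j$ are sampled, so that $\sum_k\eta(|k|)^2\asymp\sum_j\lambda_j^2$. To imitate an edge on these frequencies, a competing curve must be displaced by $2^{-j}$ in about $\lambda_j2^j$ places. This changes its slope by $\lambda_j$ and its length by $\lambda_j^2$. The imitation has finite length precisely when $\sum_j\lambda_j^2<\infty$.

This balance between slope and length comes from matching theory, notably Ajtai–Komlós–Tusnády [3] and Leighton–Shor [19]. See also Talagrand's chaining proof [26] and the work [8, 22] on interfaces in random fields. We adapt it to random series with very sparse spectrum and, for the converse, to exact interpolation of prescribed data.

The closest earlier dichotomy is that of Kahane and Katznelson [14]. A random set of integers with density $w_n$ is almost surely dense in the Bohr group if $nw_n\to\infty$, and is not dense if $nw_n$ is bounded. Theorem 3.2 is a counterpart for edges, and its negative part is essentially their result applied along a frequency axis. The threshold in Theorem 3.1 is lower, and its proof uses the fact that a planar gradient is a superposition of closed curves.

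### 1.3 Outline

Section 2 fixes notation, Section 3 states the results, and Section 4 collects known tools. Section 5 proves the central aliasing estimate. The recovery guarantees follow in Section 6 and their converses in Section 7. Section 8 lists open problems.

## 2 Preliminaries

### 2.1 Notation

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, $e(t)=e^{2\pi it}$ and $e_k(x)=e(k\cdot x)$. An *image* is a real function $f\in BV(\mathbb T^2)$. Its gradient $Df$ is a vector measure, with $\widehat{Df}(k)=2\pi ik\hat f(k)$, and $\|f\|_{TV}=|Df|(\mathbb T^2)$.

We use three standard facts [4]. The measure $|Df|$ vanishes on sets of zero length. Bounded sets in $BV$ are precompact in $L^1$. Finally, $\|f\|_2\lesssim\|f\|_{TV}$ when $f$ has mean zero.

For a real trigonometric polynomial $H$ with mean zero, put
$$\|H\|_*=\sup\Big\{\int Hu:\ \|u\|_{TV}\le1\Big\}.$$
The dyadic shells are $A_j=\{k\in\mathbb Z^2:2^{j-1}\le|k|<2^j\}$. Constants implicit in $\lesssim$ are absolute unless indicated otherwise.

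### 2.2 Edge sets and sampling sets

**Definition 2.1 (Edge sets).** A Borel set $E\subset\mathbb T^2$ is *curved* if, up to a set of zero length, it is covered by countably many compact $C^2$ arcs with nowhere vanishing curvature. It is *elementary* if line segments may be used as well, and *rectifiable* if arbitrary $C^1$ arcs may be used. An image $f$ is *piecewise constant with edges in $E$* if $|Df|(E^c)=0$.

For example, every countable union of piecewise analytic curves is elementary.

**Definition 2.2 (Sampling sets).** A *density* is a function $\eta:[1,\infty)\to[0,1]$ such that $t\eta(t)$ is monotone for large $t$. Let $\mathbb Z^2_+$ consist of the $k$ with $k_2>0$, or with $k_2=0<k_1$. Take independent Bernoulli variables $\xi_k$, $k\in\mathbb Z_+^2$, with means $\eta(|k|)$, and set
$$\Omega=\{0\}\cup\{\pm k:\xi_k=1\}.$$

The symmetry costs nothing, because $\hat f(-k)=\overline{\hat f(k)}$.

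## 3 Main results

We reconstruct by
$$f^\#\in\operatorname*{arg\,min}_{g\in BV(\mathbb T^2)}\|g\|_{TV}\quad\text{such that}\quad \hat g(k)=\hat f(k)\ \text{ for all }k\in\Omega. \tag{3.1}$$
Minimizers exist by compactness. Let $f_1$ be the indicator of a disc of radius $1/4$, and let $f_q(x)=f_1(qx)$. This is a binary pattern of $q^2$ disjoint dots.

**Theorem 3.1.** *Let $\eta$ be a density.*

*(a) If $\sum_{k\neq0}\eta(|k|)^2=\infty$, then almost surely the following holds for all images $f$ and all curved sets $E$. Any image $g$ with*
$$\hat g(k)-\hat f(k)=o(|k|^{-3/2})\qquad(k\in\Omega,\ |k|\to\infty)$$
*satisfies $Dg=Df$ on $E$. Moreover, every solution of (3.1) satisfies*
$$\|f-f^\#\|_2\lesssim\|f-f^\#\|_{TV}\le2\,|Df|(E^c). \tag{3.2}$$
*In particular, every piecewise constant image with curved edges is recovered exactly.*

*(b) If $\sum_{k\ne0}\eta(|k|)^2<\infty$, then $\|f_q^\#\|_{TV}/\|f_q\|_{TV}\to0$ in probability as $q\to\infty$. In particular, almost surely some $f_q$ is not recovered.*

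In (3.2), the variation off the edges plays the role of the best $s$-term approximation error in [16]. The $o(\cdot)$ in (a) cannot be replaced by $O(\cdot)$, as $f=f_1$ and $g=0$ show.

**Theorem 3.2.** *Let $\eta$ be a density.*

*(a) If $t\eta(t)\to\infty$, then almost surely the following holds for all images $f$ and all elementary sets $E$. Any image $g$ with $\hat g=\hat f$ on $\Omega$ satisfies $Dg=Df$ on $E$, and (3.2) holds. For each rectifiable set $E$ fixed in advance, the same conclusions hold almost surely for all $f$.*

*(b) Otherwise, almost surely there is a nonzero piecewise constant image, with countably many horizontal edges, whose Fourier coefficients vanish on $\Omega$. No decoder can distinguish it from zero. In addition, (3.1) fails for some piecewise constant image with finitely many horizontal edges.*

For the densities $\min\{1,\,ct^{-\alpha}\log^{-\beta}(1+t)\}$ with $\alpha\geq0$, the answer does not depend on $c>0$:

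| Parameters | All images with curved edges | All images with elementary edges |
|---|---|---|
| $\alpha<1$, or $\alpha=1$ and $\beta<0$ | recovered | recovered |
| $\alpha=1$ and $0\le\beta\le\frac12$ | recovered | not determined by the data |
| $\alpha=1$ and $\beta>\frac12$, or $\alpha>1$ | some are not recovered | not determined by the data |

The table refers to piecewise constant images. Its last row includes the inverse square law. This is consistent with [16], where the constant in the density grows with the sparsity.

**Corollary 3.3.** *Let $\Omega$ and $E$ be as in part (a) of either theorem, and let $f$ be an image. Let $R_n\to\infty$ and $\varepsilon_n\to0$. Suppose $y^n$ is within $\varepsilon_n$ of $\hat f$ in $\ell_2(\Omega\cap\{|k|\le R_n\})$. Let $g_n$ minimize the total variation among images whose coefficients are within $\varepsilon_n$ of $y^n$ in this norm. Then*
$$\limsup_n\|f-g_n\|_1\lesssim|Df|(E^c).$$

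## 4 Background

### 4.1 Rademacher processes

Throughout, $\epsilon_k$ are independent fair signs, independent of everything else.

**Proposition 4.1** (see [27, Chapters 6 and 8]).

*(i) (Symmetrization and contraction.) For independent Bernoulli variables $\xi_k$ and a bounded set $T\subset\mathbb R^n$,*
$$\mathbb E\sup_{t\in T}\sum_k(\mathbb E\xi_k-\xi_k)|t_k|\le2\,\mathbb E\sup_{t\in T}\sum_k\epsilon_k\xi_kt_k.$$

*(ii) (Dudley's bound.) Let $(X_t)$ be a family of Rademacher sums with variances $O(1)$ and $L^2$ covering numbers $\mathcal N(\varepsilon)$. For $v\ge1$, with probability at least $1-2e^{-v^2}$,*
$$\sup_t|X_t|\lesssim v+\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon .$$

### 4.2 Decomposition into Lipschitz domains

An *$M_0$-Lipschitz domain* is a translate and dilate of $\{re^{i\phi}:0\le r<\rho(\phi)\}$, where $\rho$ is periodic, $M_0$-Lipschitz, and takes values in $[(1+M_0)^{-1},1]$.

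**Proposition 4.2** (Jones [13, Theorem 2]; see also [17]). *There is an absolute constant $M_0$ with the following property. Every bounded simply connected planar domain with boundary of finite length $P$ is, up to a null set, a disjoint union of $M_0$-Lipschitz domains with total perimeter at most $M_0P$.*

It follows that
$$\|H\|_*\lesssim\sup_U\frac1{\operatorname{diam}U}\Big|\int_UH\Big|, \tag{4.1}$$
where $U$ ranges over $M_0$-Lipschitz domains. To see this, restrict a mean-zero image $u$ to the unit square, extend it by zero, and approximate it by its averages on a fine grid. These steps increase the total variation by a bounded factor. The coarea formula reduces the estimate to finite unions of grid squares. Splitting their oriented boundaries into simple cycles reduces it to simple polygons, to which Proposition 4.2 applies.

Cutting $\partial U$ along finitely many rays shows that it consists of at most $M$ pieces, each congruent to the graph of an $M$-Lipschitz function. Here $M$ is an absolute constant.

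### 4.3 Detecting an edge in one shell

A *short arc* is a rigid copy of a $C^1$ graph with slope at most $1$ and length at most $1/4$. Every compact $C^1$ arc is a finite union of short arcs.

Fix a smooth $\psi\ge0$ supported in $(1/2,1)$ with $\int_{\mathbb R}\psi(|t|)\,dt=1$. For a short arc $\Gamma$ with arclength measure $\sigma$, define
$$p_j=2^{-j}\sum_{k\in A_j}\psi(2^{-j}|k|)\,\hat\sigma(k)\,e_k .$$
The following is a variant of Wiener's lemma.

**Lemma 4.3.** *For every image $u$, we have $\int p_j\,dDu\to Du(\Gamma)$. Moreover,*
$$|\hat p_j(k)|\lesssim2^{-j},\qquad\sum_k|\hat p_j(k)|^2\lesssim2^{-j}. \tag{4.2}$$
*If $\Gamma$ is $C^2$ with nonvanishing curvature, then*
$$|Du(\Gamma)|\le C_\Gamma\liminf_j s_j(u),\qquad s_j(u):=2^{-j/2}\sum_{k\in A_j}|\hat u(k)|. \tag{4.3}$$

*Proof.* Let $\Psi$ be the Schwartz function with Fourier transform $\psi(|\cdot|)$. Then $p_j$ is the periodization of $2^j\int\Psi(2^j(x-y))\,d\sigma(y)$. A disc of radius $r$ has $\sigma$-measure $O(r)$, so $\|p_j\|_\infty\lesssim1$. Also $\|p_j\|_1\lesssim2^{-j}$, and (4.2) follows.

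The integral of $\Psi$ along any line through the origin is $1$. Hence $p_j\to1_\Gamma$ pointwise, except at the endpoints, and dominated convergence gives the limit. For nonvanishing curvature, van der Corput's lemma gives $|\hat\sigma(k)|\le C_\Gamma|k|^{-1/2}$. Thus $|\int p_j\,dDu|\le C_\Gamma' s_j(u)$. ∎

## 5 Aliasing estimates

Let $\mathcal J$ be a set of integers $j\ge9$. For $j\in\mathcal J$, let $\theta_j$ be a power of two and $\bar\eta_j$ a probability. Put $i_j=\log_2(2^j\theta_j)$, and assume
$$\frac1j\le\theta_j\le\frac2{\sqrt j},\qquad\sum_{j\in\mathcal J}\theta_j^2\le3,\qquad\bar\eta_j\ge\frac{2^{-j}}j,\qquad j\mapsto i_j\text{ is at most two-to-one}. \tag{5.1}$$
Let $\Omega_j$ contain each point of $A_j\cap\mathbb Z_+^2$ independently with probability $\bar\eta_j$. Define
$$h_j(x)=\bar\eta_j^{-1/2}\sum_{k\in\Omega_j}\epsilon_k\cos(2\pi k\cdot x),\qquad z_j=\nabla\Delta^{-1}h_j .$$

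**Proposition 5.1.** *Uniformly in $J$,*
$$\mathbb E\Big\|\sum_{j\in\mathcal J,\,j\le J}\theta_j^{3/2}h_j\Big\|_*\lesssim1 .$$
*The same holds with sines in place of cosines.*

The field $h_j$ has too few frequencies to behave like white noise along a long curve. It does so on pieces of length about $j^22^{-j}$, and we estimate these first.

Fix $j$ and write $R=2^j$, $\theta=\theta_j$ and $\bar\eta=\bar\eta_j$. Let $\ell=\ell_j$ be the power of two with $j^2\le R\ell<2j^2$. For an $M$-Lipschitz function $\gamma$ on $[0,\ell]$, let $\delta_i$ be the projection of $\gamma'$ onto the Haar wavelets with support length $2^{-i}\le\ell$. Set
$$\mathcal D(\gamma)^2=\frac1\ell\sum_i2^{-|i-i_j|/4}\|\delta_i\|_2^2 .$$
For a rigid motion $T$, let $\Phi(T,\gamma)$ be the flux of $z_j$ through $T(\operatorname{graph}\gamma)$.

**Lemma 5.2.** *With probability at least $1-CR^{-4}$, we have $\|h_j\|_\infty+R\|z_j\|_\infty\lesssim R\sqrt j$ and*
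$$|\Phi(T,\gamma)|\lesssim\ell\sqrt\theta\,\big(1+\mathcal D(\gamma)/\theta\big)\qquad\text{for all }T,\gamma. \tag{5.2}$$

*Proof.* **A local Bessel inequality.** We have $\bar\eta\ell^{-2}\gtrsim R/j^5$. By Chernoff's inequality, outside an event of probability $O(R^{-4})$, every square of side $1/\ell$ contains $O(\bar\eta\ell^{-2})$ points of $\Omega_j$. Fix such an $\Omega_j$. Then $|\Omega_j|\lesssim\bar\eta R^2$, and the supremum bounds follow from Hoeffding's inequality on a net of $R^{O(1)}$ points.

Let $F\in L^2(\mathbb R^2)$ be supported in a disc of radius $O(\ell)$. Write $\hat F=\hat F*\hat\chi$ for a smooth cutoff with $|\hat\chi(\omega)|\lesssim\ell^2(1+\ell|\omega|)^{-3}$. Cauchy–Schwarz gives $\sum_{k\in\Omega_j}|\hat F(k)|^2\lesssim\bar\eta\|F\|_2^2$.

Let $\beta$ be the uniform probability density on the disc of radius $1/(8R)$. Since $\hat\beta\ge1/2$ on $A_j$, every measure $\mu$ supported in a disc of radius $O(\ell)$ satisfies
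$$\bar\eta^{-1}\sum_{k\in\Omega_j}|\hat\mu(k)|^2\lesssim\big\||\mu|*\beta\big\|_2^2. \tag{5.3}$$

**Variances.** Absorb $\gamma(0)$ into $T$ and write $\gamma(t)=at+\gamma^0(t)$, where $\gamma^0$ vanishes at both endpoints. We allow all $|a|\le M$ and all $2M$-Lipschitz $\gamma^0$.

The arclength measure $\sigma$ of such a graph has mass $O(\ell)$, and $\|\sigma*\beta\|_\infty\lesssim R$. Apply (5.3) to the components of the normal vector times $\sigma$. This gives
$$\operatorname{Var}\Phi\lesssim R^{-2}\|\sigma*\beta\|_2^2\lesssim\ell/R .$$

For two graphs with the same $T$ and $a$, the difference of the fluxes is $\int h_jF$, where $F$ is the signed indicator of the region between them. Dominate $\beta$ by a product of one-dimensional box kernels and apply Young's inequality in each variable. Then (5.3) yields
$$\operatorname{Var}\big(\Phi(T,\gamma)-\Phi(T,\tilde\gamma)\big)\lesssim R\|\gamma-\tilde\gamma\|_2^2 .$$
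Thus the process $\sqrt{R/\ell}\,\Phi$ has bounded variance, and its increments in $\gamma^0$ are controlled by the norm $[\gamma^0]=R\ell^{-1/2}\|\gamma^0\|_2$. For each choice of signs, it is also $R^{O(1)}$-Lipschitz in the four remaining parameters: $a$, the rotation angle, and the translation modulo $\mathbb Z^2$.

**Entropy.** Put $n=\ell\theta R\ge j$, and restrict to $\mathcal D(\gamma)\le K\theta$ for some $K\ge1$. The function $\gamma^0$ is the sum of the primitives $\gamma_i$ of the $\delta_i$. For $i=i_j+r$, the function $\gamma_i$ lies in a space of dimension $n2^r$. Since $\|\gamma_i\|_2\le2^{-i}\|\delta_i\|_2$,
$$[\gamma_i]\le K2^{-r+|r|/8}.$$

Given $0<\varepsilon\le1$, let $r_0\ge0$ be the least integer with $K2^{-7r_0/8}\le\varepsilon$. The levels $r>r_0$ have total norm $O(\varepsilon)$. At a level $r\le r_0$ the radius is at most $\varepsilon4^{r_0-r}$, and we cover to precision $\varepsilon2^{r-r_0}$. The volumetric bound, together with a net for the four parameters, gives
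$$\log\mathcal N(C\varepsilon)\lesssim\sum_{r\le r_0}n2^r(1+r_0-r)+\log(R/\varepsilon)\lesssim n(K/\varepsilon)^{8/7}.$$

Apply Proposition 4.1(ii) with $v=2K\sqrt n$. Outside an event of probability $2e^{-4K^2j}$, we get $|\Phi|\lesssim K\sqrt{n\ell/R}=K\ell\sqrt\theta$. A union bound over $K=1,2,4,\dots$ proves (5.2). ∎

*Proof of Proposition 5.1.* Call $j$ *good* if the conclusions of Lemma 5.2 hold. We always have $\|h_j\|_*\lesssim\|h_j\|_2\lesssim4^j$, so the other indices contribute $O(1)$ in expectation. By (4.1), it remains to prove
$$\sum_{j\text{ good}}\theta_j^{3/2}\Big|\int_Uh_j\Big|\lesssim L$$
for each $M_0$-Lipschitz domain $U$ of diameter $L$. We will use $\theta_j^{3/2}\sqrt j\lesssim j^{-1/4}$.

If $2^jL<1$, the supremum bound shows that the $j$th term is $O(2^jL^2)$. These terms sum to $O(L)$.

For the remaining $j$, write $\int_Uh_j$ as the flux of $z_j$ through $\partial U$. Consider one of the at most $M$ graphs forming $\partial U$, given by $\gamma$ on $[0,L']$ with $L'\le L$. Cut this interval into dyadic intervals of length $\ell_j$ and one shorter remainder. The remainder contributes at most a constant times
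$$j^{-1/4}\min(\ell_j,L)\le j^{-1/4}L(\ell_j/L)^{1/8}\lesssim L(2^jL)^{-1/8}.$$
These terms also sum to $O(L)$.

By (5.2), each full interval contributes $O(\ell_j\theta_j^2+\ell_j\mathcal D^2)$. Let $\delta_i$ now denote the Haar projections of $\gamma'1_{[0,L']}$. Summing over the intervals and over $j$ gives at most a constant times
$$L\sum_j\theta_j^2+\sum_i\|\delta_i\|_2^2\sum_j2^{-|i-i_j|/4}\lesssim L+\|\gamma'\|_2^2\lesssim L,$$
by (5.1) and Bessel's inequality. The proof for sines is identical. ∎

## 6 Recovery guarantees

### 6.1 Proof of Theorem 3.1(a)

**Choice of parameters.** For $n\ge3$, put
$$\mu_n=\min\Big\{2^{-n/2},\ \inf_{2^n\le\log_2t\le2^{n+1}}t\eta(t)\Big\},\qquad a_n=2^n\mu_n^2,\qquad S_n=1+\sum_{3\le l\le n}a_l .$$
Then $\sum a_n=\infty$. Indeed, if $t\eta(t)$ is eventually nondecreasing, then $a_n=1$ for large $n$. If it is eventually nonincreasing, apply Cauchy condensation to $\sum_j(2^j\eta(2^j))^2=\infty$. Consequently,
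$$\sum_na_n/S_n=\infty,\qquad\sum_na_n/S_n^{4/3}\le3 .$$

Discard those $n$ for which $\mu_nS_n^{-2/3}<2^{-n}$. They satisfy $a_n/S_n\le2^{-n/2}$, so the first series still diverges. Let $\mathcal J$ be the union of the blocks $2^n<j\le2^{n+1}$ over the remaining $n$. On such a block, let $\theta_j$ be the largest power of two not exceeding $\mu_nS_n^{-2/3}$, and set
$$\bar\eta_j=\mu_n2^{-j},\qquad w_j=\theta_j^{3/2}\mu_n^{1/2}.$$
Then $\sum_{j\in\mathcal J}w_j=\infty$, and (5.1) holds. For its last condition, note that $i_j$ is injective on each block and $j-n\le i_j\le j$, so only adjacent blocks can share a value.

Since $\bar\eta_j\le\eta(|k|)$ on $A_j$, independent thinning of $\Omega$ produces sets $\Omega_j\subset\Omega$ as in Section 5. All sums over $j$ below are over $\mathcal J$.

**Comparison of sampled and full sums.** Define
$$X_J=\sup_{\|u\|_{TV}\le1}\ \sum_{j\le J}w_j2^{-j/2}\sum_{k\in A_j\cap\mathbb Z^2_+}\Big(1-\frac{1_{\Omega_j}(k)}{\bar\eta_j}\Big)\big(|\operatorname{Re}\hat u(k)|+|\operatorname{Im}\hat u(k)|\big)\ \ge0 .$$
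Observe that $w_j2^{-j/2}\bar\eta_j^{-1/2}=\theta_j^{3/2}$. Propositions 4.1(i) and 5.1 therefore give $\mathbb EX_J\lesssim1$. By Fatou's lemma, $\liminf_JX_J<\infty$ almost surely. Almost surely, too, $|\Omega_j|\lesssim\bar\eta_j4^j$ for all large $j$. Fix an outcome with both properties.

Let $u$ be any image with $\hat u(k)=o(|k|^{-3/2})$ on $\Omega$. Then
$$\sum_{j\le J}w_js_j(u)\lesssim X_J\|u\|_{TV}+\sum_{j\le J}w_j\Big(\frac{2^{-j/2}}{\bar\eta_j}\sum_{k\in\Omega_j}|\hat u(k)|\Big).$$
The expression in parentheses tends to zero. As $\sum w_j=\infty$, we conclude that $\liminf_js_j(u)=0$.

By (4.3), $Du(\Gamma)=0$ for every short $C^2$ arc with nonvanishing curvature. This applies to all subarcs of $\Gamma$, so $|Du|(\Gamma)=0$. Hence $|Du|(E)=0$ for every curved set $E$. Taking $u=g-f$ proves the first assertion.

**Stability.** Suppose $\hat g=\hat f$ on $\Omega$ and $\|g\|_{TV}\le\|f\|_{TV}$. Since $Dg=Df$ on $E$, we have $|Dg|(E^c)\le|Df|(E^c)$. Therefore
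$$\|f-g\|_{TV}=|D(f-g)|(E^c)\le2|Df|(E^c). \tag{6.1}$$
The difference $f-g$ has mean zero because $0\in\Omega$, and (3.2) follows. ∎

### 6.2 Proof of Theorem 3.2(a)

Fix an integer $\Lambda\ge1$. For large $j$, we have $\eta(|k|)\ge\Lambda2^{-j}$ on $A_j$. Given a short arc $\Gamma$, set
$$P_J=\frac1J\sum_{J<j\le2J}p_j,\qquad Q_J=\sum_{k\in\Omega\setminus\{0\}}\frac{\hat P_J(k)}{\eta(|k|)}\,e_k .$$
By (4.2), $Q_J(x)-P_J(x)$ is a sum of independent centered variables. Each is $O(1/(J\Lambda))$, and so is their total variance. For $C_1\ge1$, Bernstein's inequality gives
$$\mathbb P\big(|Q_J(x)-P_J(x)|>C_1\Lambda^{-1/2}\big)\le2e^{-cC_1J}.$$

The difference $Q_J-P_J$ is $2^{O(J)}$-Lipschitz in $x$. When $\Gamma$ is a segment, it is also $2^{O(J)}$-Lipschitz in the endpoints. Take a net of size $2^{O(J)}$, choose $C_1$ large, and apply the Borel–Cantelli lemma. Almost surely, $\|Q_J-P_J\|_\infty\lesssim\Lambda^{-1/2}$ for all large $J$. This holds simultaneously for all short segments, and it holds for any prescribed short arc.

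If $\hat u=0$ on $\Omega$, then $\int Q_J\,dDu=0$. Lemma 4.3 gives
$$|Du(\Gamma)|=\lim_J\Big|\int(P_J-Q_J)\,dDu\Big|\lesssim\Lambda^{-1/2}\|u\|_{TV}.$$
Letting $\Lambda\to\infty$ shows that $Du$ vanishes on all segments. Curved arcs are covered by Theorem 3.1(a). For a prescribed rectifiable set, cover it by countably many short arcs and apply the argument to their subarcs with endpoints in a countable dense set. In each case $|Du|(E)=0$, and (6.1) follows as before. ∎

### 6.3 Proof of Corollary 3.3

The image $f$ is feasible, so $\|g_n\|_{TV}\le\|f\|_{TV}$. The means of the $g_n$ are bounded, so the sequence is precompact in $L^1$. Every limit point $g$ has $\hat g=\hat f$ on $\Omega$ and $\|g\|_{TV}\le\|f\|_{TV}$. It therefore satisfies (6.1). ∎

## 7 Sharpness of the conditions

### 7.1 Interpolation with small total variation

When the density is square summable, the samples of a curved edge can be matched at small cost.

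**Proposition 7.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Given $B\ge1$ and $\varepsilon>0$, let $j_0$ be sufficiently large. Form $\Omega$ as in Definition 2.2, with arbitrary inclusion probabilities $\eta_k$ that vanish for $|k|_\infty\le2^{j_0}$ and satisfy*
$$\eta_k\le\lambda_j2^{-j}\quad\text{for }2^{j-1}<|k|_\infty\le2^j,\qquad B^4\sum_{j>j_0}\lambda_j^2\le c_0 .$$
*Let $y_k=\overline{y_{-k}}$ be fixed numbers with $|y_k|\le B|k|^{-3/2}$. Then, with probability at least $1-\varepsilon$, there is an image $g$ with $\|g\|_{TV}\le C_0$ and $\hat g=y$ on $\Omega\setminus\{0\}$.*

*Proof.* Discard the data with $|k|_\infty\le2^{j_0}$. Split the rest into sixteen parts, according to whether $|k_1|\le|k_2|$ and to the residue of $j$ modulo $8$. It suffices to interpolate each part, extended by zero. By symmetry we may assume that $y$ is supported on $\pm\bigcup_{n\ge1}\Sigma_n$, where
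$$\Sigma_n=\{k:|k_1|\le k_2,\ R_n/2<k_2\le R_n\},\qquad R_n=2^{j_n},\qquad j_n=j_1+8(n-1)>j_0 .$$

Let $C_2$ be a large absolute constant, fixed in Step 4. Choose powers of two $\theta_n$ with
$$\theta_n\ge C_2B^2\lambda_{j_n}+1/j_n,\qquad\theta_{n+1}\ge\theta_n/2,\qquad\sum_n\theta_n^2\le1 .$$
For small $c_0$ and large $j_0$, this is achieved by rounding up $\max_{l\le n}2^{l-n}(C_2B^2\lambda_{j_l}+1/j_l)$. The integers $N_n=\theta_nR_n$ are powers of two, with $N_{n+1}\ge2N_n$.

**Step 1: a random graph.** Let $x$ be uniform on $\mathbb T^2$, let $a$ be uniform on $[-3,3]$, and put $\phi(t)=\frac14\operatorname{dist}(t,\mathbb Z)$. Let $\zeta_n(t)$ be a fair sign on each interval $[l/N_n,(l+1)/N_n)$. All these variables are independent. We denote their expectation by $\mathsf E$, reserving $\mathbb E$ for the sampling set. For $0\le t\le1$, define
$$\gamma(t)=at+\sum_n\zeta_n(t)\frac{\phi(N_nt)}{R_n},\qquad Y(t)=x+(t,\gamma(t)).$$
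The derivatives of the summands are orthogonal and have modulus $\theta_n/4$. Thus the curve $Y$ has length at most $5$ for every choice of signs.

Let $t_n$ be the left endpoint of the level-$n$ interval containing $t$, and put $Y_n=Y(t_n)$. Let $a_n$ be the slope on this interval of $at$ plus the first $n-1$ summands. Both $Y_n$ and $a_n$ are determined by $t,x,a,\zeta_1(t),\dots,\zeta_{n-1}(t)$.

**Step 2: biasing the signs.** Let $b_l:\mathbb T^2\times\mathbb R\to[-1,1]$ be measurable. Assume that each $b_l(\cdot,a)$ has spectrum in $R_l/4\le|k_2|\le2R_l$.

Draw the signs at levels $l\le n$ successively, with conditional means $b_l(Y_l,a_l)$, and leave the later signs fair. For fixed $t$, this multiplies the law of $(x,a,(\zeta_l(t))_l)$ by
$$L_n=\prod_{l\le n}\big(1+\zeta_l(t)\,b_l(Y_l,a_l)\big).$$
Hence the vector measure
$$\mathcal M_n=\mathsf E\int_0^1L_n\,(-\gamma'(t),1)\,\delta_{Y(t)}\,dt$$
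is the average normal measure of the biased curves, and has mass at most $5$. It is curl free. Indeed, its pairing with $(-\partial_2\varphi,\partial_1\varphi)$ is the mean of $\varphi(Y(1))-\varphi(Y(0))$, and both endpoints remain uniformly distributed.

With all other variables fixed, $L_{n-1}$ is a lacunary product in $x$. It has mean $1$ and spectrum in $|k_2|\le R_n/100$. Therefore $\mathcal M_n-\mathcal M_{n-1}=Dg_n$ for an image $g_n$ with spectrum in $|k_2|\ge R_n/5$. We have
$$\|g_1+\dots+g_n\|_{TV}\le10, \tag{7.1}$$
$$2\pi ik_2\,\hat g_n(k)=T_k(b_n):=\mathsf E\int_0^1L_{n-1}\,\zeta_n(t)\,b_n(Y_n,a_n)\,e_{-k}(Y(t))\,dt .$$
Since $L_{n-1}\le2^n$ and $x$ is uniform, $\|\nabla g_n\|_\infty\lesssim2^n\|b_n\|_\infty$. Thus
$$\sum_k|k|^2|\hat g_n(k)|^2\lesssim4^n\|b_n\|_\infty^2. \tag{7.2}$$
By linearity, the definition of $g_n$ and the bound (7.2) extend to all bounded $b_n$ with the required spectrum.

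**Step 3: the response to one frequency.** Fix $n$ and drop it from $R_n$, $N_n$ and $\theta_n$. For $k\in\Sigma_n$, let $\chi_k(a)$ be the indicator of $|k_1+ak_2|\le N/8$. Put $\tau_k=T_k(\chi_ke_k)$. Averaging first over $x$ and then over the signs at levels $l\ge n$ gives
$$\tau_k=-i\int_0^1\mathsf E\Big[\chi_k(a_n)\,e\big(-(k_1+a_nk_2)(t-t_n)\big)\Big]\sin\frac{2\pi k_2\phi(Nt)}R\prod_{l>n}\cos\frac{2\pi k_2\phi(N_lt)}{R_l}\,dt .$$
In particular, $\tau_k$ does not depend on the earlier biases.

Where $\chi_k(a_n)=1$, the exponential has real part at least $\cos(\pi/4)$. The sine is $\gtrsim\phi(Nt)$, and the product is at least $1/2$. The variable $a_n-a$ is independent of $a$ and has second moment at most $1/16$. Since $|k_1/k_2|\le1$, it follows that $\mathsf E\chi_k(a_n)\gtrsim\theta$. Therefore $|\tau_k|\gtrsim\theta$.

Let $V$ be the Fourier multiplier $m(k_2/R)$, where $m$ is smooth, real, even, supported in $1/4\le|t|\le2$, and equal to $\kappa>0$ on $[1/2,1]$. Scale $m$ so that $\|V\|_{\infty\to\infty}\le1/2$. Define
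$$c_k=\frac{4\pi ik_2y_k}{\kappa\tau_k},\qquad v_k(x,a)=\chi_k(a)\operatorname{Re}\big(c_ke_k(x)\big).$$
The part of $v_k$ at frequency $-k$ contributes nothing to $T_k$, because $2k$ is outside the spectrum of $L_{n-1}$. Hence
$$T_k(Vv_k)=2\pi ik_2y_k,\qquad|c_k|\lesssim\frac B{\theta\sqrt R}. \tag{7.3}$$

**Step 4: a bounded bias.** The sum of the $v_k$ over the sampled frequencies need not be bounded. Following Salem and Zygmund [24], we use a complex product instead:
$$\Pi=\prod_{k\in\Sigma_n}(1+i\xi_kv_k),\qquad b_n=V\operatorname{Im}\Pi .$$
Then $|\Pi|^2\le e^{W(a)}$, where $W(a)=\sum_{k\in\Sigma_n}\xi_k\chi_k(a)|c_k|^2$. For each $a$, only $O(NR)$ indices have $\chi_k(a)=1$. Thus $\mathbb EW(a)\lesssim B^2\lambda_{j_n}/\theta$, and we fix $C_2$ so that
$$\mathbb EW(a)\le1/4. \tag{7.4}$$

For large $j_0$, we have $|c_k|^2\le R^{-1/2}$, and so $\mathbb Ee^{\sqrt RW(a)}\le e^{\sqrt R/2}$. As $a$ varies, the vector $(\chi_k(a))_k$ takes $O(R^2)$ values. Hence $W^*=\max_aW(a)$ satisfies $\mathbb Ee^{\sqrt RW^*}\lesssim R^2e^{\sqrt R/2}$. Since $\|b_n\|_\infty\le\frac12e^{W^*/2}$, Markov's and Jensen's inequalities give
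$$\mathbb P(\|b_n\|_\infty>1)\lesssim R^2e^{-\sqrt R/2},\qquad\mathbb E\|b_n\|_\infty^2\lesssim1. \tag{7.5}$$

Let $\Pi_k$ be the product with the factor indexed by $k$ omitted. We claim that for fixed $a$ and any deterministic bounded $F$,
$$\mathbb E\Big|\int F(x)\big(\Pi_k(x,a)-1\big)\,dx\Big|^2\lesssim R^{-1/2}\|F\|_\infty^2. \tag{7.6}$$
Both $\mathbb E\Pi_k(x)$ and $\mathbb E\Pi_k(x)\overline{\Pi_k(x')}$ have the form $\prod_l(1+\eta_lu_l)$, where $l$ runs over $\Sigma_n\setminus\{k\}$ and, respectively,
$$u_l=iv_l(x),\qquad u_l=iv_l(x)-iv_l(x')+v_l(x)v_l(x').$$
In either case the $u_l$ are orthogonal in $L^2(dx\,dx')$. By (7.4) and $\eta_l\lesssim1/R$, we have $\sum\eta_l^2|u_l|^2\lesssim1/R$ and $\operatorname{Re}\sum\eta_lu_l\le1/4$. The product equals $\exp(\sum\eta_lu_l+O(1/R))$, so it differs from $1$ by $O(R^{-1/2})$ in $L^2(dx\,dx')$. Expanding the square proves (7.6).

**Step 5: the residual.** Put
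$$\rho_n^2=\sum_{k\in\Omega}|k|^2\,\big|\hat g_n(k)-y_k1_{\pm\Sigma_n}(k)\big|^2 .$$
Condition on the selectors in $\Sigma_1,\dots,\Sigma_{n-1}$, and assume $\|b_l\|_\infty\le1$ for $l<n$. Only frequencies with $|k_2|\ge R/5$ contribute, and these have $\eta_k\lesssim1/R$.

If $k\notin\pm\Sigma_n$, its selector is independent of $g_n$. By (7.2) and (7.5), these frequencies contribute $O(4^n/R)$ to $\mathbb E\rho_n^2$.

If $k\in\Sigma_n$ and $\xi_k=1$, then $\operatorname{Im}\Pi=\operatorname{Im}\Pi_k+v_k\operatorname{Re}\Pi_k$. By (7.3),
$$2\pi ik_2\big(\hat g_n(k)-y_k\big)=T_k(V\operatorname{Im}\Pi_k)+T_k\big(V[v_k\operatorname{Re}(\Pi_k-1)]\big).$$
Both terms on the right are independent of $\xi_k$.

The first term equals $T_k(b_n)$ on the event $\xi_k=0$, which has probability at least $1/2$. Its second moment is therefore at most $2\mathbb E|T_k(b_n)|^2$. By (7.2), its total contribution is again $O(4^n/R)$.

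For the second term, fix $t$, $a$ and the signs, and move $V$ onto the other factor in the $x$-integral. The result is the integral of $\operatorname{Re}(\Pi_k-1)$ against a function bounded by $2^n|c_k|$ that does not depend on the selectors in $\Sigma_n$. By (7.6) and Minkowski's inequality, the second moment of this term is $O(4^n|c_k|^2R^{-1/2})$. Moreover,
$$\sum_{k\in\Sigma_n}\eta_k|c_k|^2\lesssim B^2\lambda_{j_n}/\theta^2\lesssim1/\theta\le j_n .$$
Altogether, since $4^n\lesssim R_n^{1/4}$,
$$\mathbb E\rho_n^2\lesssim4^nj_nR_n^{-1/2}\lesssim j_nR_n^{-1/4}.$$

Combine this estimate with (7.5) and Markov's inequality. For large $j_0$, with probability at least $1-\varepsilon/16$, all $b_n$ are bounded by $1$ and $\sum_n\rho_n\le1$.

On this event, let $r_n$ have Fourier coefficients $y_k1_{\pm\Sigma_n}(k)-\hat g_n(k)$ on $\Omega$ and zero elsewhere. Then $\|r_n\|_{TV}\le\|\nabla r_n\|_2=2\pi\rho_n$. By (7.1), the partial sums of $\sum(g_n+r_n)$ have total variation at most $10+2\pi$. They have mean zero, and any $L^1$ limit point interpolates $y$ on $\Omega\setminus\{0\}$. ∎

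### 7.2 Proof of Theorem 3.1(b)

The set $\Omega^{(q)}=\{k:qk\in\Omega\}$ has inclusion probabilities $\eta(q|k|)$. Square summability forces $t\eta(t)$ to be eventually nonincreasing. For large $q$, we can therefore bound these probabilities as in Proposition 7.1, with $\sum_j\lambda_j^2\le C_\eta q^{-2}$.

Fix $B$ and $\varepsilon$, and take the corresponding $j_0$. The probability that $\Omega^{(q)}$ contains a nonzero $k$ with $|k|_\infty\le2^{j_0}$ tends to zero as $q\to\infty$. Since $|\hat f_1(k)|\lesssim|k|^{-3/2}$, the proposition applies to a fixed multiple of $B\hat f_1$.

Rescale the interpolant and adjust its mean. For large $q$, with probability at least $1-2\varepsilon$, we obtain an image $g$ with $\hat g=\hat f_1$ on $\Omega^{(q)}$ and $\|g\|_{TV}\lesssim1/B$. Then $g(q\,\cdot)$ has the same samples on $\Omega$ as $f_q$. Its total variation is $O(q/B)$, whereas $\|f_q\|_{TV}=\pi q/2$. As $B$ and $\varepsilon$ are arbitrary, the theorem follows. ∎

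### 7.3 Proof of Theorem 3.2(b)

We include a proof of the required form of the non-density theorem in [14]. By monotonicity, $t\eta(t)$ is bounded. Given a small $\varepsilon>0$, choose $q$ so that $\mathbb P((0,qn)\in\Omega)\le\varepsilon/n$ for all $n\ge1$. Enlarging this random set of integers, assume that it is given by independent selectors $\xi_n$ with means exactly $\varepsilon/n$.

Fix a smooth $1$-periodic function $\varphi$ with mean zero, $|\varphi|\le1$, and $\varphi=-1$ on $I=(2/5,3/5)$. The functions
$$F_N(t)=\prod_{n\le N}\frac{1+\xi_n\varphi(nt)}{1+\varepsilon\varphi(nt)/n}$$
form a nonnegative martingale with mean $1$, and
$$\mathbb EF_N(t)F_N(t')\le\exp\Big(C\varepsilon^2+\varepsilon\sum_{n\le N}\frac{\varphi(nt)\varphi(nt')}n\Big).$$
Expand $\varphi$ in its absolutely convergent Fourier series and use
$$\Big|\sum_{n\le N}\frac{e(ns)}n\Big|\le C+\log\frac1{\operatorname{dist}(s,\mathbb Z)} .$$
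For nonzero integers $l,l'$, the variable $lt+l't'$ is uniform modulo $1$. Jensen's inequality now gives $\mathbb E(\int F_N)^2\le1+C\varepsilon$.

Thus $F_N\,dt$ almost surely converges weakly to a random measure whose expectation is Lebesgue measure. The limit almost surely gives no mass to the rationals, and it is nonzero with probability at least $1-C\varepsilon$. In that case its support contains an irrational $t$, and $nt\notin I$ modulo $1$ for every selected $n$.

Take a nonzero smooth real even periodic function $\psi_0$ supported in $I$ modulo $1$. The measure $\nu=\sum_l\hat\psi_0(l)\delta_{lt}$ is real, discrete and nonzero. Its coefficient $\hat\nu(n)=\psi_0(nt)$ vanishes when $n=0$ or $|n|$ is selected. Let $v$ be its periodic primitive with mean zero. Then $u(x)=v(qx_2)$ is the required image. Since $\varepsilon$ is arbitrary, such an image exists almost surely.

Finally, choose a piecewise constant $f$ with finitely many horizontal edges and $\|f-u\|_{TV}<\frac12\|u\|_{TV}$. The image $f-u$ has the same samples as $f$ and smaller total variation. ∎

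## 8 Summary and outlook

Among radial densities with $t\eta(t)$ eventually monotone, we have determined those for which total variation minimization recovers piecewise constant images exactly. The criterion is $\sum\eta(|k|)^2=\infty$ for curved edges, and $t\eta(t)\to\infty$ when straight edges are included.

Several questions remain open.

- Theorem 3.2(a) treats a general rectifiable set only when it is fixed in advance. We do not know whether one draw of $\Omega$ serves all rectifiable sets whenever $t\eta(t)\to\infty$.
- Theorem 3.1(b) concerns total variation minimization. Other decoders may need fewer samples for curved edges.
- Corollary 3.3 gives no rate. It would be useful to know how the error depends on the partial sums of $\eta(|k|)^2$.
- The proof of Theorem 3.1 is planar, and the threshold for surfaces in three dimensions is still to be found.
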